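# A sharp threshold for redundant objectives in unconstrained smooth strictly convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that any $k$ of the $m$ objectives of a multiobjective optimization problem can be removed without changing the set of efficient solutions. We examine how many objectives can then be removed together. We consider unconstrained problems whose objectives are continuously differentiable, strictly convex, and attain their minima. For these we prove that either two objectives suffice, or the objectives can be partitioned into three groups none of which is redundant. Consequently, if $m<3(k+1)$, then all but two objectives can be removed. This bound is sharp. For every $m\ge 3(k+1)$ we construct a smooth strongly convex problem in two variables in which any $k$ objectives are redundant, but more than half of all objectives have to be retained. We also show that a ball of any dimension can remain the efficient set under every removal of almost a quarter of the objectives, and that the bound fails with constraints, without differentiability, or without strict convexity.

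**Keywords:** multiobjective optimization, objective redundancy, nonessential objectives, strict convexity, topology of efficient sets

**Mathematics subject classifications (MSC 2020):**
90C25: Convex programming
90C29: Multi-objective and goal programming

## 1 Introduction

The effort needed to solve a multiobjective optimization problem grows quickly with the number of objectives. One would therefore like to omit as many objectives as possible while keeping the set of solutions. A set of objectives that can be omitted in this way is called redundant. For the foundations of multiobjective optimization we refer to [3].

Redundant objectives were first studied for linear problems [5]. Weakly and properly efficient solutions are treated in [14], and the search for small subsets of objectives that preserve the dominance relation is the subject of [1]. Recently, Eichfelder, Gerlach, and Kugelmann [4] compared weak redundancy, redundancy, and proper redundancy of sets of objectives. They show that subsets of weakly redundant sets are weakly redundant [4, Theorem 4.3]. They also show that individually redundant objectives need not be jointly redundant, and that successive removal need not lead to a largest redundant set [4, Examples 4.4 and 4.5]. These examples, like the related one in [13, Section 4], are linear and constrained.

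This raises the question of how far one can pass from small redundant sets to large ones under better assumptions. We combine the strict convexity of [4, Lemma 3.3] with the differentiable unconstrained setting of [4, Subsection 6.2], and we assume that every objective has a minimizer. For this class, suppose that every set of $k\ge1$ of the $m$ objectives is redundant. We prove the following.

- If $m<3(k+1)$, then all but two objectives can be removed, for all three solution concepts and any number of variables (Corollary 3.6).
- If $m\ge3(k+1)$, then it can happen that no more than $3k/2$ objectives can be removed, already for two variables (Theorem 4.1).

Thus, at $m=3(k+1)$, the worst-case number of objectives to be retained jumps from two to more than $m/2$. For instance, if each of five objectives is individually redundant, then two of them suffice. If each of six objectives is individually redundant, then five may be needed.

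The structure of efficient sets has been examined by many authors. The boundary of the efficient set, or of the set of stationary points, is described through subproblems in [6, 19], and the parametrization by weights is analyzed for strongly convex problems in [9]. Our proof shares with [6] the idea of looking at points without a strictly positive multiplier. However, the subproblem in [6, 19] depends on the boundary point, whereas redundancy concerns one subproblem that generates the whole efficient set. Moreover, rank conditions like that of [9] are not available here, and we do not use second derivatives.

There is also a connection to spatial voting. The points that stay weakly efficient after every removal of $k$ objectives form the core of the voting rule with quota $m-k$. Conditions for this core to be nonempty are given in [8, 17], and counting gradients in half-spaces is a standard technique in that field. Those conditions depend on the number of variables. Our hypothesis says that the core is the entire efficient set, and we are not aware of an earlier threshold for this property.

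Section 2 collects notation and known facts. The lower bound is proved in Section 3, and its sharpness in Section 4. Section 5 discusses the role of the dimension and of the assumptions. Open questions are stated in Section 6.

## 2 Notation and basic concepts

We write $[m]:=\{1,\dots,m\}$ and use the Euclidean norm. Inequalities between vectors are meant componentwise. For $f\colon\mathbb R^n\to\mathbb R^m$ and $\emptyset\ne S\subseteq[m]$ we set $f_S:=(f_i)_{i\in S}$, and $f_{-K}:=f_{[m]\setminus K}$ for $K\subsetneq[m]$.

Consider the minimization of $f$ over $X\subseteq\mathbb R^n$. A point $\bar x\in X$ is *weakly efficient* if no $x\in X$ satisfies $f(x)<f(\bar x)$. It is *efficient* if no $x\in X$ satisfies $f(x)\le f(\bar x)$ and $f(x)\neq f(\bar x)$. An efficient point is *properly efficient* [7] if there is an $M>0$ such that, whenever $x\in X$ and $f_i(x)<f_i(\bar x)$, some $j$ satisfies $f_i(\bar x)-f_i(x)\le M(f_j(x)-f_j(\bar x))$. The three solution sets are denoted by $\mathcal E_{\rm w}(f,X)$, $\mathcal E(f,X)$, and $\mathcal E_{\rm p}(f,X)$. We apply the terminology of [4, Definition 2.2] directly to index sets.

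**Definition 2.1.** *A set $K\subsetneq[m]$ is called weakly redundant, redundant, or properly redundant if replacing $f$ by $f_{-K}$ does not change $\mathcal E_{\rm w}(f,X)$, $\mathcal E(f,X)$, or $\mathcal E_{\rm p}(f,X)$, respectively. All subsets of $[m]$ that are not redundant, including $[m]$, are called essential.*

Except for Example 5.2, we work in the following setting.

**Assumption 2.2.** *It holds $X=\mathbb R^n$ and $m\ge2$. Every $f_i$ is continuously differentiable, is strictly convex, and has a minimizer $x^i$.*

For $\emptyset\ne S\subseteq[m]$ we abbreviate $\mathcal E(S):=\mathcal E(f_S,\mathbb R^n)$, likewise for $\mathcal E_{\rm w}$ and $\mathcal E_{\rm p}$, and $\mathcal E:=\mathcal E([m])$. Let $\Delta_S$ be the set of all $\lambda\in\mathbb R^m$ with $\lambda\ge0$, $\sum_i\lambda_i=1$, and support contained in $S$. Let $\Delta_S^\circ$ consist of those with support equal to $S$. Finally, we put
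$$V_S(x):=\operatorname{span}\{\nabla f_i(x)\mid i\in S\}.$$
The function $x\mapsto\dim V_S(x)$ is lower semicontinuous.

The next lemma contains standard facts, cf. [3, 7, 9, 16].

**Lemma 2.3.** *Let Assumption 2.2 hold and let $\emptyset\neq S\subseteq[m]$.*

*(i) For $\lambda\in\Delta_{[m]}$, the function $\sum_i\lambda_if_i$ has a unique minimizer $\pi(\lambda)$, and $\pi$ is continuous.*

*(ii) It holds*
$$\mathcal E_{\rm w}(S)=\mathcal E(S)=\pi(\Delta_S)=\{x\mid 0\in\operatorname{conv}\{\nabla f_i(x)\mid i\in S\}\},$$
$$\mathcal E_{\rm p}(S)=\pi(\Delta_S^\circ)=\{x\mid \operatorname{cone}\{\nabla f_i(x)\mid i\in S\}=V_S(x)\}.$$
*In particular, $\mathcal E(S)$ is compact and equals $\operatorname{cl}\mathcal E_{\rm p}(S)$.*

*(iii) The set $\mathcal E$ is contractible.*

*Proof.* (i) A convex function on $\mathbb R^n$ with a unique minimizer has compact sublevel sets. Hence, every weighted sum has a minimizer, which is unique by strict convexity. The map $\pi$ has a closed graph, and its values lie in the compact set $\bigcup_i\{x\mid f_i(x)\le f_i(0)\}$. Thus, it is continuous.

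(ii) For convex problems, the weakly efficient points are the minimizers of weighted sums with nonnegative weights, not all zero. The properly efficient points are those obtained with positive weights, and a unique minimizer is efficient [3, 7]. Moreover, $x=\pi(\lambda)$ is equivalent to $\sum_i\lambda_i\nabla f_i(x)=0$. Finally, finitely many vectors have a vanishing combination with positive coefficients if and only if their convex conic hull equals their span.

(iii) For $z\in\mathbb R^n$ let $\varrho(z)$ be the unique minimizer of $x\mapsto\max_i(f_i(x)-f_i(z))$. Since $f(\varrho(z))\le f(z)$, the map $\varrho$ is locally bounded. Its graph is closed, so it is continuous. Every $\varrho(z)$ is weakly efficient, and $\varrho(z)=z$ for $z\in\mathcal E$. Hence, $\mathcal E$ is a retract of $\mathbb R^n$. □

Under Assumption 2.2, weak redundancy and redundancy therefore coincide, and both follow from proper redundancy, as in [4, Lemma 3.3]. Also, subsets of redundant sets are redundant.

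We call $\lambda\in\Delta_{[m]}$ a *multiplier* of $x$ if $\pi(\lambda)=x$. A set $K$ is essential if and only if there is an $x\in\mathcal E$ such that the support of every multiplier of $x$ meets $K$. For $x\in\mathcal E$ we denote by $C(x)$ the union of the supports of all its multipliers.

**Lemma 2.4.** *Let Assumption 2.2 hold and let $x\in\mathcal E$.*

*(i) It holds $x\in\mathcal E_{\rm p}(C(x))$. If $x\in\mathcal E_{\rm p}(S)$, then $C(x)$ contains every $i$ with $\nabla f_i(x)\in V_S(x)$.*

*(ii) Let $v\in\mathbb R^n$ with $\nabla f_i(x)^\top v\ne0$ for all $i\in C(x)$. Then both $\{i\in C(x)\mid\nabla f_i(x)^\top v>0\}$ and $\{i\in C(x)\mid\nabla f_i(x)^\top v<0\}$ are essential.*

*Proof.* (i) An average of suitable multipliers has support $C(x)$. For the second statement, let $T:=\{i\mid\nabla f_i(x)\in V_S(x)\}$. The gradients indexed by $T$ generate the cone $V_S(x)=V_T(x)$. Hence, $x\in\mathcal E_{\rm p}(T)$ and $T\subseteq C(x)$.

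(ii) Every multiplier $\lambda$ of $x$ satisfies $\sum_{i\in C(x)}\lambda_i\nabla f_i(x)^\top v=0$. Thus, its support meets both sets. □

## 3 A lower bound on the number of objectives

The quantity that governs this section is
$$r:=\max_{x\in\mathcal E}\dim V_{[m]}(x).$$
For $r\ge2$ we want to find three disjoint essential sets. Lemma 2.4 (ii) provides two of them inside $C(x)$ whenever $x\notin\{x^1,\dots,x^m\}$. The main work is to find such a point $x$ for which $[m]\setminus C(x)$ is essential as well.

We begin with a local description of the sets
$$P_d(S):=\{x\in\mathcal E_{\rm p}(S)\mid\dim V_S(x)=d\}.$$
The variational inequality in the following proof is used in the same way as in the market equilibrium lemma of [2].

**Lemma 3.1.** *Let Assumption 2.2 hold and let $\bar x\in P_d(S)$. Then there exist an open neighbourhood $N\subseteq\mathbb R^n$ of $\bar x$ and a set $Q\subseteq N\cap\mathcal E_{\rm p}(S)$, homeomorphic to an open subset of $\mathbb R^d$, with the following properties.*

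*(i) For all $y\in N$ it holds $\dim V_S(y)\ge d$, and equality implies $y\in Q$.*

*(ii) Let $\bar y\in Q$ and $S\subseteq T\subseteq[m]$. If $\dim V_T(y)=d$ for all $y\in Q$ sufficiently close to $\bar y$, then all points of $\mathcal E(T)$ sufficiently close to $\bar y$ belong to $Q$.*

*Proof.* The map $\mu\mapsto\sum_i\mu_i\nabla f_i(\bar x)$ sends $\Delta_S^\circ$ onto the relative interior of $\operatorname{conv}\{\nabla f_i(\bar x)\mid i\in S\}$. This set contains $0$ and is therefore a neighbourhood of $0$ in $V_S(\bar x)$. Hence, there are $\mu^0,\dots,\mu^d\in\Delta_S^\circ$ such that, with $h_j:=\sum_i\mu^j_if_i$, the vectors $\nabla h_0(\bar x),\dots,\nabla h_d(\bar x)$ are the vertices of a $d$-simplex with $0$ in its relative interior.

Let $H(y)\in\mathbb R^{(n+1)\times(d+1)}$ have the columns $(\nabla h_j(y),1)$, and let $e:=(0,\dots,0,1)^\top$. Near $\bar x$ the matrix $H(y)$ has full column rank, and
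$$t(y):=(H(y)^\top H(y))^{-1}H(y)^\top e$$
is continuous. If the system
$$\sum_{j=0}^dt_j\nabla h_j(y)=0,\qquad\sum_{j=0}^dt_j=1\tag{1}$$
is solvable, then $t(y)$ is its only solution. In particular, $t(\bar x)>0$. We choose $N$ such that $H(y)$ has full column rank and $t(y)>0$ for all $y\in N$.

Let $\Sigma\subseteq\mathbb R^{d+1}$ be the standard simplex. We define
$$\sigma\colon\Sigma\to\mathcal E_{\rm p}(S),\quad\sigma(t):=\pi\Big(\sum_{j=0}^dt_j\mu^j\Big),\qquad Q:=\sigma(\Sigma)\cap N.$$
For $t\in\Sigma$, the equation $\sigma(t)=y$ is equivalent to (1). Thus, $\sigma^{-1}(N)$ is an open subset of the relative interior of $\Sigma$, and $\sigma$ maps it homeomorphically onto $Q$, with inverse $t(\cdot)$.

(i) For $y\in N$, the space $V_S(y)$ contains the $d+1$ affinely independent vectors $\nabla h_j(y)$. So its dimension is at least $d$. In case of equality it is their affine hull. Then (1) is solvable, and $y=\sigma(t(y))\in Q$.

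(ii) Assume that there are $z^\nu\in\mathcal E(T)\setminus Q$ with $z^\nu\to\bar y$. We define continuous maps $w^\nu\colon\Sigma\to\mathbb R^{d+1}$ by
$$w_j^\nu(t):=\nabla h_j(\sigma(t))^\top(z^\nu-\sigma(t)).$$
By (1), it holds $t^\top w^\nu(t)=0$ for all $t\in\Sigma$. A variational inequality with a continuous map on a nonempty compact convex set has a solution [10]. Hence, there is a $t^\nu\in\Sigma$ with $(s-t^\nu)^\top w^\nu(t^\nu)\ge0$ for all $s\in\Sigma$, which gives $w^\nu(t^\nu)\ge0$.

Let $b^\nu:=\sigma(t^\nu)$. Convexity yields $h_j(b^\nu)\le h_j(z^\nu)$ for all $j$. Every accumulation point $b$ of the bounded sequence $(b^\nu)$ thus satisfies $h_j(b)\le h_j(\bar y)$ for all $j$. As $\bar y$ is the unique minimizer of $\sum_jt_j(\bar y)h_j$, we obtain $b^\nu\to\bar y$.

For large $\nu$ we therefore have $b^\nu\in Q$, $t^\nu>0$, and $\dim V_T(b^\nu)=d$. From $w^\nu(t^\nu)\ge0$ and $(t^\nu)^\top w^\nu(t^\nu)=0$ it follows that $w^\nu(t^\nu)=0$. Since the vectors $\nabla h_j(b^\nu)$ span $V_T(b^\nu)$, this means
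$$\nabla f_i(b^\nu)^\top(z^\nu-b^\nu)=0\quad\text{for all }i\in T.$$
As $z^\nu\neq b^\nu$, strict convexity gives $f_T(b^\nu)<f_T(z^\nu)$. This contradicts $z^\nu\in\mathcal E(T)$. □

Next, we consider
$$U:=P_r([m])\qquad\text{and}\qquad F:=\operatorname{cl}(U)\setminus U,$$
and show that $F$ is large. For this we need some classical facts from topology. For a subset of a Euclidean space, $\dim$ denotes the covering dimension. By $H_c^j$ we denote Alexander–Spanier cohomology with compact supports and coefficients in $\mathbb Z/2\mathbb Z$. On compact sets it agrees with Čech cohomology. For (T1) and (T2) see [12, Chapters III and IV], and for (T3) and (T4) see [12, Chapter VIII] and [15].

- **(T1)** A countable union of compact sets of dimension at most $d$ has dimension at most $d$.
- **(T2)** A subset of $\mathbb R^d$ has dimension at most $d$, with equality if and only if it has an interior point.
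- **(T3)** Let $Y$ be compact. Then $H^j_c(Y)=0$ if $j>\dim Y$, and also if $j\ge1$ and $Y$ is contractible. For closed $Z\subseteq Y$ there is an exact sequence $H_c^{j-1}(Z)\to H^j_c(Y\setminus Z)\to H_c^j(Y)$.
- **(T4)** A nonempty $j$-dimensional topological manifold $M$ without boundary satisfies $H^j_c(M)\ne0$.

**Lemma 3.2.** *Let Assumption 2.2 hold and let $r\ge2$. Then $F$ is compact and $\dim F\ge r-1$.*

*Proof.* The points of $\mathcal E$ with $\dim V_{[m]}(x)=r$ form a nonempty relatively open subset of $\mathcal E$. Since $\mathcal E_{\rm p}([m])$ is dense in $\mathcal E$, the set $U$ is nonempty.

We apply Lemma 3.1 to $\bar x\in U$ with $S=[m]$ and $d=r$. By part (i) and the definition of $r$, every $y\in N\cap\mathcal E$ satisfies $\dim V_{[m]}(y)=r$ and lies in $Q$. Hence, $N\cap\mathcal E=Q\subseteq U$. Thus, $U$ is open in $\mathcal E$ and is an $r$-dimensional manifold without boundary. In particular, $F$ is compact.

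The set $\mathcal E\setminus F$ is the disjoint union of the relatively open sets $U$ and $\mathcal E\setminus\operatorname{cl}(U)$. So $H_c^r(U)$ is a direct summand of $H^r_c(\mathcal E\setminus F)$, and the latter group is nonzero by (T4). By (T3) and Lemma 2.3 (iii), the sequence
$$H_c^{r-1}(F)\to H_c^r(\mathcal E\setminus F)\to H_c^r(\mathcal E)=0$$
is exact. It follows that $H_c^{r-1}(F)\neq0$, and (T3) gives $\dim F\ge r-1$. □

Together, the two lemmas yield the point we are looking for.

**Lemma 3.3.** *Let Assumption 2.2 hold and let $r\ge2$. Then there exists $\bar y\in\mathcal E\setminus\{x^1,\dots,x^m\}$ with $\mathcal E(C(\bar y))\ne\mathcal E$.*

*Proof.* If $x\in P_r(S)$ for some $S$, then $V_S(x)=V_{[m]}(x)$, and Lemma 2.4 (i) gives $x\in U$. Since $x\in\mathcal E_{\rm p}(C(x))$ for all $x\in\mathcal E$, we conclude that
$$\dim V_{C(x)}(x)\le r-1\quad\text{for all }x\in F.\tag{2}$$
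In particular, $F$ is covered by the finitely many sets $P_d(S)$ with $d\le r-1$.

Each $P_d(S)$ is the intersection of $\pi(\Delta_S^\circ)$ with an open and a closed set, and hence is a countable union of compact sets. It is also covered by countably many of the neighbourhoods $N$ from Lemma 3.1, and $P_d(S)\cap N\subseteq Q$. Therefore, $F$ is a countable union of compact sets, each contained in a set $P_d(S)\cap Q$ with $d\le r-1$.

By Lemma 3.2 and (T1), one of these compact sets has dimension at least $r-1$. We fix the corresponding $d$, $S$, and $Q$. By (T2), it holds $d=r-1$, and there is a nonempty relatively open subset $Q_0$ of $Q$ with
$$Q_0\subseteq F\cap P_{r-1}(S).$$
Since $r-1\ge1$, we may assume that $Q_0$ contains none of the points $x^1,\dots,x^m$.

For $y\in Q_0$, Lemma 2.4 (i) and (2) show that $V_{C(y)}(y)=V_S(y)$ and
$$C(y)=\{i\in[m]\mid\dim V_{S\cup\{i\}}(y)=r-1\}.\tag{3}$$
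Choose $\bar y\in Q_0$ such that $T:=C(\bar y)$ has the smallest possible cardinality. By (3) and lower semicontinuity, $C(y)\subseteq T$ for all $y\in Q_0$ close to $\bar y$. By the choice of $\bar y$, these points satisfy $C(y)=T$, and so $\dim V_T(y)=r-1$.

Lemma 3.1 (ii) now provides a neighbourhood $N'$ of $\bar y$ with
$$\mathcal E(T)\cap N'\subseteq Q_0\subseteq F.$$
On the other hand, $\bar y\in\operatorname{cl}(U)$, so there is a point $z\in U\cap N'$. This point is efficient and does not lie in $F$. Hence, $z\in\mathcal E\setminus\mathcal E(T)$. □

In the case $r=1$, all redundant sets can be listed.

**Lemma 3.4.** *Let Assumption 2.2 hold and let $r=1$. Then $\mathcal E$ is an arc, and there are disjoint nonempty sets $A,B\subseteq[m]$ such that $K$ is redundant if and only if $A\not\subseteq K$ and $B\not\subseteq K$. Every redundant set is properly redundant.*

*Proof.* At each point of $\mathcal E$ all gradients are collinear. Since $r\ne0$, the minimizers $x^i$ are not all equal. We call $x\in\mathcal E$ an *end point* if $\nabla f_i(x)^\top\nabla f_l(x)\ge0$ for all $i,l\in[m]$.

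Let $j\in[m]$, and let $a\in[m]$ maximize $f_j(x^a)$. Then $x^a\ne x^j$ and $\nabla f_j(x^a)\ne0$. If $x^a$ were not an end point, then some $\nabla f_c(x^a)$ would be a negative multiple of $\nabla f_j(x^a)$. From $\nabla f_c(x^a)^\top(x^c-x^a)<0$ we would get $\nabla f_j(x^a)^\top(x^c-x^a)>0$, and so $f_j(x^c)>f_j(x^a)$, a contradiction. Thus, $p:=x^a$ is an end point. Repeating the argument with $a$ in place of $j$ gives an end point $p'\neq p$ among the minimizers. We set
$$A:=\{i\mid x^i=p\},\qquad B:=\{i\mid x^i=p'\}.$$
The nonzero gradients at an end point are positive multiples of each other. Hence, $C(p)=A$ and $C(p')=B$, and both sets are essential.

Let now $a\in A$ and $b\in B$ be arbitrary, and let $\Gamma:=\mathcal E(\{a,b\})$. We show that $\Gamma$ is open in $\mathcal E$. At a point $x\in\Gamma\setminus\{p,p'\}$ it holds $\nabla f_a(x)^\top\nabla f_b(x)<0$. This inequality persists at all $y\in\mathcal E$ near $x$, and by collinearity these points lie in $\Gamma$.

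Next, let $y\in\mathcal E\setminus\{p\}$ be close to $p$. For $i\notin A$, continuity gives $\nabla f_i(y)^\top\nabla f_b(y)>0$, so $\nabla f_i(y)$ is a positive multiple of $\nabla f_b(y)$. For $i\in A$ it holds $\nabla f_i(y)^\top(y-p)>0$, so $\nabla f_i(y)$ is a positive multiple of $\nabla f_a(y)$. Therefore, $y\in\mathcal E$ implies $y\in\Gamma$. The same argument applies at $p'$.

Since $\Gamma$ is compact and $\mathcal E$ is connected, we obtain $\Gamma=\mathcal E$. This proves the description of the redundant sets. The gradients of $f_a$ and $f_b$ never vanish simultaneously, so $\pi$ is injective on $\Delta_{\{a,b\}}$ and $\mathcal E$ is an arc.

Finally, let $S$ meet both $A$ and $B$. At every point of $\mathcal E\setminus\{p,p'\}$, the gradients indexed by $S$ generate a line as their cone. At $p$ and $p'$ they generate a ray. Hence, $\mathcal E_{\rm p}(S)=\mathcal E\setminus\{p,p'\}$ for all such $S$, including $S=[m]$. □

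We can now state the main result of this section.

**Theorem 3.5.** *Let Assumption 2.2 hold. Then exactly one of the following statements is true.*

*(i) The set $\mathcal E$ is a singleton, and every $K\subsetneq[m]$ is redundant.*

*(ii) The set $\mathcal E$ is an arc, and there are disjoint nonempty sets $A,B\subseteq[m]$ such that $K$ is redundant if and only if it contains neither $A$ nor $B$.*

*(iii) The set $[m]$ can be partitioned into three nonempty sets, none of which is weakly redundant, redundant, or properly redundant.*

*In the cases (i) and (ii), the three concepts of redundancy coincide.*

*Proof.* If $r=0$, then all objectives have the same minimizer. It is the only solution of every subproblem for all three concepts, and (i) holds. If $r=1$, then Lemma 3.4 gives (ii).

Let $r\ge2$, and let $\bar y$ be as in Lemma 3.3. Then $[m]\setminus C(\bar y)$ is essential. No gradient vanishes at $\bar y$, so there is a vector $v$ that is orthogonal to none of them. By Lemma 2.4 (ii), the set $C(\bar y)$ splits into two essential sets. Essential sets are nonempty and are neither weakly nor properly redundant. This proves (iii).

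The cases exclude each other, since the largest number of pairwise disjoint essential sets is one, two, and at least three, respectively. □

**Corollary 3.6.** *Let Assumption 2.2 hold and let $1\le k<m<3(k+1)$. Suppose that every set of $k$ objectives is weakly redundant, redundant, or properly redundant. Then $\mathcal E$ is a singleton or an arc. Moreover, every inclusion-maximal redundant set has at least $m-2$ elements, has maximum cardinality, and is redundant in all three senses.*

*Proof.* In case (iii) of Theorem 3.5, the smallest of the three sets would have at most $k$ elements. It would be a subset of a redundant set, which is impossible. In case (i), the maximal redundant sets are the complements of singletons. In case (ii), they are the complements of the sets $\{a,b\}$ with $a\in A$ and $b\in B$. □

In this situation, the successive removal of objectives described in [4, Section 4] always ends with at most two objectives, whatever order is chosen.

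## 4 Sharpness of the bound

That Corollary 3.6 fails for $m=3(k+1)$ is easy to see: take $k+1$ copies of the squared distance to each vertex of a triangle. However, three objectives suffice in that example, so one might hope for a version of the corollary with a larger constant in place of two. The next theorem excludes this.

In the construction, every gradient at every point is shared by at least $k+1$ objectives. The groups of objectives that share a gradient change from place to place.

**Theorem 4.1.** *Let $k\ge1$ and $q\ge3$, and let $A_1,\dots,A_q$ be a partition of $[m]$ with $|A_j|\ge k+1$ for all $j$. Then there exist strongly convex functions $f_1,\dots,f_m\in C^\infty(\mathbb R^2)$ such that, for $X=\mathbb R^2$ and $K\subsetneq[m]$, the following statements are equivalent:*

*(a) $|K\setminus A_j|\le k$ for all $j\in[q]$.*

*(b) $\{\nabla f_i(x)\mid i\notin K\}=\{\nabla f_i(x)\mid i\in[m]\}$ for all $x\in\mathbb R^2$.*

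*(c) $K$ is properly redundant.*

*(d) $K$ is redundant, or equivalently, weakly redundant.*

*In particular, every set of $k$ objectives is redundant in all three senses, while every redundant set has at most $qk/(q-1)$ elements.*

*Proof.* Let $u^1,\dots,u^q$ be the vertices of a regular $q$-gon on the unit circle, and let $v^l$ be a unit vector orthogonal to $u^l$. We put $\theta:=4/(1-\cos(2\pi/q))$, so that $\theta\,(u^j)^\top u^l\le\theta-4$ for $j\ne l$. Define
$$\alpha_{jj}(x):=\theta-2-(u^j)^\top x,\qquad\alpha_{jl}(x):=\theta\,(u^l)^\top x\ \ (l\ne j),\qquad\alpha_j:=\max_{l\in[q]}\alpha_{jl}.$$
At $u^l$, the maximum is attained only by $\alpha_{jl}$. Indeed, for $l=j$ this function has the value $\theta-3$, and the others are at most $\theta-4$. For $l\ne j$ it has the value $\theta$, and the others are at most $\theta-1$.

Choose $\delta\in(0,1)$ such that the open discs $D_l$ with centre $u^l$ and radius $\delta$ are disjoint, and $\alpha_j(x)=\alpha_{jl}(x)$ whenever $\|x-u^l\|\le2\delta$. Let $\tilde\alpha_j$ be the convolution of $\alpha_j$ with an even smooth probability density supported in the disc of radius $\delta$ around $0$. Then $\tilde\alpha_j$ is smooth and convex, and it equals $\alpha_{jl}$ on $D_l$. The functions $g_j(x):=\frac12\|x\|^2+\tilde\alpha_j(x)$ thus satisfy
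$$\nabla g_l(x)=x-u^l\quad\text{and}\quad\nabla g_j(x)=x+\theta u^l\ \ (j\ne l)\qquad\text{for all }x\in D_l.\tag{4}$$

Consider all pairs $(l,L)$ with $l\in[q]$, $L\subseteq[m]\setminus A_l$, and $|L|=k+1$. We choose pairwise distinct numbers $s_{l,L}\in(1-\delta,1)$ and pairwise disjoint closed discs $D_{l,L}\subseteq D_l$ with centres $s_{l,L}u^l$. Let $\beta_{l,L}$ be a smooth function that is supported in $D_{l,L}$ and equals $(v^l)^\top x$ near the centre. We define
$$f_i:=g_j+\varepsilon\sum_{(l,L):\ i\in L}\beta_{l,L}\qquad\text{for }i\in A_j.$$
For sufficiently small $\varepsilon>0$, all eigenvalues of the Hessians are at least $\frac12$ everywhere. So the $f_i$ are strongly convex, and Assumption 2.2 holds.

(a) ⇒ (b). If $x$ lies in none of the discs $D_{l,L}$, then the gradients at $x$ agree within each of the groups $A_1,\dots,A_q$. If $x\in D_{l,L}$, then by (4) they agree within each of the groups
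$$A_l,\qquad L,\qquad[m]\setminus(A_l\cup L).$$
Since $q\ge3$, each of these groups has at least $k+1$ elements. Each is also disjoint from some $A_j$. By (a), none of them is contained in $K$.

(b) ⇒ (c) ⇒ (d). This follows from Lemma 2.3 (ii).

(d) ⇒ (a). If (a) fails, then $K$ contains the set $L$ of some pair $(l,L)$. So it suffices to show that $L$ is essential. We write $u:=u^l$, $v:=v^l$, $s:=s_{l,L}$, and put
$$\lambda:=\frac{1-s}{1+\theta}\in(0,1),\qquad z:=su-\lambda\varepsilon v.$$
As there are only finitely many pairs, we may assume that $\varepsilon$ is so small that $z\in D_{l,L}$ and $\nabla\beta_{l,L}(z)=v$. The gradient $\nabla f_i(z)$ then equals $z-u$ for $i\in A_l$, it equals $z+\theta u+\varepsilon v$ for $i\in L$, and it equals $z+\theta u$ otherwise. From
$$\lambda(z+\theta u+\varepsilon v)+(1-\lambda)(z-u)=z-su+\lambda\varepsilon v=0$$
we obtain $z\in\mathcal E$. However, $\nabla f_i(z)^\top v=-\lambda\varepsilon<0$ for all $i\notin L$. Hence, $z\notin\mathcal E([m]\setminus L)$.

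Finally, (a) holds if $|K|\le k$, and summing (a) over $j$ gives $(q-1)|K|\le qk$. □

By (b), removing any $k$ objectives in this example also preserves all descent directions, which is the property examined in [4, Subsection 6.2]. So this stronger hypothesis does not improve Corollary 3.6 either.

To summarize, let $\tau(m,k)$ be the smallest integer with the following property: whenever Assumption 2.2 holds and all sets of $k$ objectives are redundant, some set of at most $\tau(m,k)$ objectives generates $\mathcal E$. Trivially, $\tau(m,k)\le m-k$. Corollary 3.6, and Theorem 4.1 with $q=3$ and with $q=k+2$, give the following.

**Corollary 4.2.** *Let $1\le k<m$.*

*(i) If $m<3(k+1)$, then $\tau(m,k)\le2$.*

*(ii) If $m\ge3(k+1)$, then $\tau(m,k)\ge m-\lfloor3k/2\rfloor>m/2$.*

*(iii) If $m\ge(k+1)(k+2)$, then $\tau(m,k)=m-k$.*

*In particular, $\tau(m,1)\le2$ for $m\le5$, and $\tau(m,1)=m-1$ for $m\ge6$.*

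For two variables, the factor $q/(q-1)$ in Theorem 4.1 cannot be lowered. For $m=q(k+1)$ with fixed $q$ and $k\to\infty$, the next result yields a redundant set with $(1-o(1))\,qk/(q-1)$ elements.

**Theorem 4.3.** *Let Assumption 2.2 hold with $n=2$, let $k\ge1$ and $m\ge3(k+1)$, and let every set of $k$ objectives be redundant. If*
$$s:=\Big\lfloor\frac{m}{m-k-1}\big(k-\sqrt{3k\ln m}\,\big)\Big\rfloor$$
*is positive, then there is a redundant set with $s$ elements.*

*Proof.* Let $\mathcal I$ be the family of those sets $\{i\mid x^i\in H\}$, with $H$ an open half-plane, that have at most $m-k-1$ elements. We first show that for every essential $K\subsetneq[m]$ there is an $I\in\mathcal I$ with $|K\cap I|\ge k+1$.

Let $S:=[m]\setminus K$. The set $\mathcal E\setminus\mathcal E(S)$ is a nonempty, proper, relatively open subset of the connected set $\mathcal E$, and so it is infinite. Choose a point $z\notin\{x^1,\dots,x^m\}$ in it. The points $y$ with $f_S(y)<f_S(z)$ form a nonempty open set. We choose one for which the ray $\{z+t(z-y)\mid t\ge0\}$ avoids all $x^i$. By convexity, $f_S\ge f_S(z)>f_S(y)$ on this ray, so the ray also avoids $\mathcal E(S)$. As $\mathcal E$ is compact, the ray contains a boundary point $p$ of $\mathcal E$.

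If $V_{C(p)}(p)=\mathbb R^2$, then $0$ would be interior to the convex hull of the gradients at $p$, and $p$ would be interior to $\mathcal E$. Hence, the gradients indexed by $C(p)$ are nonzero multiples of one vector $v$. Let $L$ and $R$ index the positive and the negative multiples. By Lemma 2.4 (ii) both sets are essential, so $|L|,|R|\ge k+1$.

Since $p\notin\mathcal E(S)$, one of the two sets is contained in $K$, say $L$. For all $i$ it holds $\nabla f_i(p)^\top(x^i-p)<0$. Thus, $I:=\{i\mid v^\top(x^i-p)<0\}$ contains $L$ and is disjoint from $R$, as required.

Now choose $K$ uniformly at random among the subsets of $[m]$ with $s$ elements. Note that $s\le3k/2<m$. Let $\eta:=\sqrt{3k\ln m}$. For $I\in\mathcal I$, the expectation of $|K\cap I|$ is $s|I|/m\le k-\eta$. By Hoeffding's inequality for sampling without replacement [11], the probability that $|K\cap I|$ exceeds its expectation by at least $\eta$ is at most $\exp(-2\eta^2/s)\le m^{-4}$. Half-planes cut out at most $m^2-m+2\le m^2$ subsets of $m$ points. Hence, some $K$ satisfies $|K\cap I|\le k$ for all $I\in\mathcal I$, and this $K$ is redundant. □

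## 5 The role of the dimension and of the assumptions

For $f_i(x)=\|x-x^i\|^2$, the efficient set is the polytope $\operatorname{conv}\{x^1,\dots,x^m\}$. Its vertices give at least $\dim\mathcal E+1$ pairwise disjoint essential sets. One might therefore expect that the number three in Theorem 3.5 can be replaced by $\dim\mathcal E+1$. In fact, no lower bound on the dimension guarantees even five such sets.

**Theorem 5.1.** *Let $n\ge2$ and $0<\varepsilon<\frac14$. For all sufficiently large $m$ there exist strongly convex functions $f_1,\dots,f_m\in C^\infty(\mathbb R^n)$ such that $\mathcal E$ is the closed unit ball and every $K$ with $|K|\le(\frac14-\varepsilon)m$ is redundant.*

*Proof.* For orthonormal $u,v\in\mathbb R^n$ let
$$Z(u,v):=\{a\in\mathbb R^n\mid\|a\|=1,\ a^\top u\ge\delta,\ a^\top v\le0\}.$$
We fix $\delta>0$ so small that the normalized spherical measure of these sets exceeds $\frac14-\frac\varepsilon2$. Intersections of two half-spaces form a class of finite Vapnik–Chervonenkis dimension, so empirical measures converge uniformly on this class [18]. Hence, for large $m$ there are unit vectors $a^1,\dots,a^m$ such that every $Z(u,v)$ contains more than $(\frac14-\varepsilon)m$ of them.

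Let $\psi$ be the convolution of $t\mapsto\max\{t,\delta/2\}$ with an even smooth probability density supported in $[-\delta/2,\delta/2]$. Then $\omega:=1/\psi$ is smooth, positive, and nonincreasing. It satisfies $t\,\omega(t)\le1$ for all $t$, with equality for $t\ge\delta$. The functions
$$f_i(x):=\tfrac12\|x\|^2-\int_0^{x^\top a^i}\omega(t)\,dt$$
are smooth and strongly convex, with $\nabla f_i(x)=x-\omega(x^\top a^i)\,a^i$. If $\|x\|>1$, then $\nabla f_i(x)^\top x\ge\|x\|^2-1>0$ for all $i$, so $x\notin\mathcal E$.

Now let $|K|\le(\frac14-\varepsilon)m$, and let $x=\rho u$ with $\|u\|=1$ and $0\le\rho\le1$. By separation and Lemma 2.3 (ii), it holds $x\in\mathcal E([m]\setminus K)$ if for every $\xi\in\mathbb R^n$ there is an $i\notin K$ with $\nabla f_i(x)^\top\xi\ge0$.

Write $\xi=\alpha u+\beta v$ with $\beta\ge0$ and a unit vector $v$ orthogonal to $u$. With $s_i:=u^\top a^i$, every $i$ with $v^\top a^i\le0$ satisfies
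$$\nabla f_i(x)^\top\xi\ge\alpha\big(\rho-s_i\,\omega(\rho s_i)\big).\tag{5}$$
If $\alpha\ge0$, we choose $i\notin K$ with $a^i\in Z(-u,v)$, so that $s_i<0$. If $\alpha<0$, we choose $i\notin K$ with $a^i\in Z(u,v)$, so that $s_i\,\omega(\rho s_i)\ge s_i\,\omega(s_i)=1\ge\rho$. In both cases, the right-hand side of (5) is nonnegative. Hence, $\mathcal E([m]\setminus K)$ and $\mathcal E$ both equal the unit ball. □

For $\varepsilon\le\frac1{20}$, every essential set in this problem has more than $m/5$ elements. So there are no five pairwise disjoint ones, although $\dim\mathcal E=n$.

Finally, we show that Corollary 3.6 needs the absence of constraints, the differentiability, and the strictness of the convexity.

**Example 5.2.** *(i) Constraints.* Let $k\ge1$ and $m=2k+3$, so that $m<3(k+1)$. Let $a^1,\dots,a^m$ be the vertices of a regular $m$-gon on the unit circle, and let $f_i(x):=\|x-a^i\|^2$. As the feasible set we take the closed disc $D$ around $0$ with radius $\cos((k+1)\pi/m)>0$.

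The weighted sum with weights $\lambda$ is minimized over $D$ by the projection of $\sum_i\lambda_ia^i$ onto $D$. Hence, $\mathcal E(f_S,D)$ is the projection of $\operatorname{conv}\{a^i\mid i\in S\}$ onto $D$. After $k$ vertices are removed, consecutive remaining vertices enclose an angle of at most $2\pi(k+1)/m<\pi$, so their convex hull still contains $D$. Thus, every set of $k$ objectives is redundant, and $\mathcal E(f,D)=D$. Two objectives only generate a Lipschitz curve, and so they do not suffice.

*(ii) Nondifferentiable objectives.* With the data of (i), let $X=\mathbb R^2$ and $\hat f_i(x):=\|x-a^i\|^2+2\operatorname{dist}(x,D)$. These functions are strongly convex. Let $a:=\sum_i\lambda_ia^i$, and let $p$ be its projection onto $D$. Then $a-p$ is a normal vector to $D$ at $p$ of length at most one, and hence a subgradient of $\operatorname{dist}(\cdot,D)$ at $p$. So $p$ minimizes $\sum_i\lambda_i\hat f_i$ over $\mathbb R^2$. All subproblems therefore have the same efficient sets as in (i).

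*(iii) Convex objectives.* Let $1\le k\le m-3$. Inscribe a regular polygon with $\binom m{k+1}$ sides in a disc. Label the closed circular segments cut off by its sides bijectively with the subsets $L\subseteq[m]$ of cardinality $k+1$. Let $Y_i$ be the union of the polygon and all segments whose label contains $i$. Then $Y_i$ is compact and convex, and $f_i:=\operatorname{dist}(\cdot,Y_i)^2$ is convex and continuously differentiable.

All $f_i$ are nonnegative and vanish on the polygon. Hence, $\mathcal E_{\rm w}(f_S,\mathbb R^2)=\bigcup_{i\in S}Y_i$. It follows that $K$ is weakly redundant if and only if $|K|\le k$. At least $m-k\ge3$ objectives are thus needed to preserve the weakly efficient set, also if $m<3(k+1)$.

## 6 Conclusion and outlook

We have considered unconstrained problems whose objectives are continuously differentiable, strictly convex, and attain their minima. In this class, the redundancy of all sets of $k$ objectives guarantees a reduction to two objectives exactly when $m<3(k+1)$. From $m=3(k+1)$ on, more than half of the objectives may be needed, and from $m=(k+1)(k+2)$ on, no set of more than $k$ objectives need be redundant. For $k=1$, this determines how much joint redundancy is guaranteed by the individual redundancy of all objectives.

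Two questions remain open. First, for efficient sets of a fixed dimension of at least three, the supremum of the possible ratios $k/m$ lies between $\frac14$ and $\frac13$ by Theorem 5.1 and Corollary 3.6, and we do not know its value. Second, Theorem 4.3 is restricted to two variables. We do not know whether, with more variables, the redundant sets can be exactly the sets of at most $k$ objectives when $k$ is large and $m$ is close to $3(k+1)$.
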